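# The Tradeoff between Identifiers and Samples in Relational Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Pooling (RP) strengthens a graph neural network by averaging it over assignments of node identifiers (IDs). To make this affordable, one uses only $m$ distinct IDs and samples only $s$ assignments. We determine how much power remains. With independent random IDs and any $m$ above an absolute constant, the best worst-case error with which message passing can identify an $n$-vertex graph is, up to a factor of two,
$$\big(1-e^{-\Theta(n/m^3)}\big)^s .$$
Thus all graphs can be reliably identified exactly when $m^3\log(3s)$ is at least of order $n$. The same law holds at every level $k$ of the Weisfeiler-Lehman (WL) hierarchy. The exponent $3$ is then replaced by an integer $r_k=\Theta(k)$ that measures the smallest coloured graph on which $k$-WL fails.

## 1. Introduction

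Message-passing graph neural networks (GNNs) separate no more graphs than the WL test (Xu et al., 2019; Morris et al., 2019). Murphy et al. (2019) passed this barrier with RP-GNN, which attaches IDs to the nodes and averages over their assignments. They proposed two economies, namely reusing a small set of IDs and sampling a few assignments. They left open how such economies trade computation against representation power, and they suggested higher-order WL networks as components of RP.

Universality theorems for these models rely on IDs that make all nodes distinct (Dasoulas et al., 2020; Abboud et al., 2021). In the other direction, Nerem et al. (2026) showed that separating certain graphs with $m$ IDs and $s$ samples requires $m^{10}\log(3s)=\Omega(n)$. These results do not say how far additional samples can compensate for missing IDs.

In this work we determine the whole tradeoff, from constantly many IDs to arbitrarily many, for every WL dimension. The main difficulty is the upper bound. With few IDs, a typical assignment can leave many parts of a graph ambiguous, and for some graphs every assignment does. We show that every graph nevertheless has enough assignments from which a single fixed rule recovers it.

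*Contributions.* (1) We prove matching bounds on the error of sampled RP-GNN as a function of $n$, $m$ and $s$. (2) We prove the same law for $k$-WL networks and characterize its exponent combinatorially. (3) We show that the sampled training objective of $\pi$-SGD can stay exponentially close to chance on tasks that exact RP fits perfectly.

## 2. Relational Pooling with Few Identifiers

**Notation.** Graphs are simple and undirected, with vertex set $V=\{1,\dots,n\}$ and vertex attributes in $\{1,\dots,n\}$. Isomorphisms preserve attributes. Two vertex-coloured graphs are *$k$-equivalent* if $k$-WL does not distinguish them. We use the convention in which $1$-WL is colour refinement and $k$-WL corresponds to counting logic with $k+1$ variables (Cai et al., 1992).

An *assignment* is a map $x:V\to\{1,\dots,m\}$. We draw its values independently and uniformly, as Nerem et al. (2026) do, whereas Murphy et al. (2019) permute the fixed list $i \bmod m$. Let $W_k(G,x)$ be the $k$-equivalence class of $G$ coloured by attributes and IDs.

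**Sampled RP.** A *$k$-WL network* is a function $\vec f(G,x)$ that depends only on $W_k(G,x)$. Every message-passing GNN is a $1$-WL network. Conversely, for fixed $n$ and $m$, every $1$-WL network is computed by a sufficiently deep Graph Isomorphism Network followed by a multilayer perceptron (Xu et al., 2019). Exact and sampled RP are
$$\bar{\bar f}(G)=\mathbb E_x\,\vec f(G,x),\qquad \hat f_s(G)=\frac1s\sum_{j=1}^s\vec f(G,x_j),\tag{1}$$
where $x_1,\dots,x_s$ are independent. Either may be followed by a readout $\rho$. Our lower bounds also cover every other way of combining the samples.

*Definition 2.1.* Consider all rules, possibly randomized, that see $W_k(G,x_1),\dots,W_k(G,x_s)$ and name an isomorphism class. Let $\mathrm{err}_k(n,m,s)$ be the infimum, over these rules, of the largest probability of a wrong answer over $n$-vertex graphs $G$. ◊

*Definition 2.2.* The *excess* of a coloured graph is its number of vertices minus its number of colours. Let $r_k$ be the least excess of two coloured graphs that are $k$-equivalent but not isomorphic. ◊

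A colouring of excess $r$ has constant IDs on each of its classes with probability exactly $m^{-r}$. So $m^{-r_k}$ is the chance that IDs leave a smallest failure of $k$-WL intact.

**Proposition 2.1.** *We have $r_1=3$. In general, $r_k\ge\max\{3,(k+2)/2\}$ and $r_k=O(k)$.*

Throughout, $r=r_k$ and $\lambda=n/m^{r}$. The positive constants $c$ and $C$ depend only on $k$.

### 2.1 Representation Power of Sampled RP

**Theorem 2.1.** *For every $k\ge1$ there are $c,C>0$ such that, for all $n,m\ge C$ and $s\ge1$,*
$$\tfrac12\big(1-e^{-c\lambda}\big)^s\ \le\ \mathrm{err}_k(n,m,s)\ \le\ \big(1-e^{-C\lambda}\big)^s .$$
*In particular, error at most $1/3$ is attainable if $m^{r}\log(3s)\ge4Cn$, and only if $m^{r}\log(3s)\ge cn$.*

Proofs are given in the Supplementary Material. The theorem assumes no relation between $m$ and $n$, and nothing about degrees or connectivity. For message passing, it says that $\exp(\Theta(n/m^3))$ samples are necessary and sufficient. Passing to a higher-order network changes the exponent of $m$ but keeps the form of the law.

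### 2.2 An Optimal Readout

The upper bound is attained by a network with one scalar output, whose errors all go in the same direction.

**Theorem 2.2.** *Let $m\ge C$. There are a numbering $\iota$ of the isomorphism classes of $n$-vertex graphs and an integer-valued $k$-WL network $\psi$ such that, for every $G$,*
$$\psi(G,x)\ge\iota(G)\ \text{ for all }x,\qquad \Pr_x[\psi(G,x)=\iota(G)]\ge e^{-C\lambda}.$$

Hence the minimum of $\psi$ over the samples identifies $G$ as soon as one sample succeeds. This fits Equation 1, because for $\vec f=(s+1)^{-\psi}$ the average $\hat f_s$ determines that minimum.

**How can an ambiguous sample be decoded?** Suppose $G$ consists of many triangles. With few IDs, two triangles must receive the same IDs, and message passing cannot tell them from a hexagon. The rule "prefer more components" decodes this correctly. It errs on a true hexagon only when opposite vertices share their IDs, which has probability $m^{-3}$.

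A general graph can hide such triangles inside several layers of complementation and attachment. We expose the layers by a canonical spectral decomposition that does not depend on the IDs, and we count components layer by layer. We then show that all harmful ID coincidences can be avoided at once. Some of them involve very large sets, so this step needs a variant of the Lovász Local Lemma.

### 2.3 Limits of Tractability

Write $\mathrm{TV}(G,H)$ for the total variation distance between the laws of $W_k(G,x)$ and $W_k(H,x)$.

**Theorem 2.3.** *For all $n\ge C$ and $m\ge1$, there are nonisomorphic $n$-vertex graphs $G_0,G_1$ with $\mathrm{TV}(G_0,G_1)\le e^{-c\lambda}$. For $k=1$ they need no attributes.*

This has a consequence for training. The $\pi$-SGD procedure of Murphy et al. (2019) minimizes the expected loss of one sample, in place of the loss of $\bar{\bar f}$.

**Proposition 2.2.** *Let $n,m\ge C$. Every real-valued invariant of $n$-vertex graphs equals $\bar{\bar f}$ for some $k$-WL network. However, on the two examples $(G_0,0)$ and $(G_1,1)$, every $k$-WL network has one-sample mean squared loss at least $(1-e^{-c\lambda})/4$.*

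The constant prediction $1/2$ has loss $1/4$. For large $\lambda$, the surrogate objective therefore barely improves on a constant, although the exact objective can be zero.

## 3. Related Work

The framework and the question come from Murphy et al. (2019). Random IDs were studied further by Sato et al. (2021). Dasoulas et al. (2020), Abboud et al. (2021) and Gonon et al. (2026) prove universality when the added features make the nodes distinct. Pellizzoni et al. (2024) study individualization schemes that depend on the graph. Higher-order networks are developed by Morris et al. (2019) and Maron et al. (2019).

The closest work is Nerem et al. (2026). They treat colours and trials as two resources and prove the lower bound $s=\exp(\Omega(n/m^{10}))$. Their graphs hide hexagons and pairs of triangles behind parity gadgets in the style of Cai et al. (1992). Theorem 2.3 uses that idea and obtains the optimal exponent by placing many interchangeable copies behind each parity bit. Theorem 2.2 shows that no construction can do better.

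Complementing dense pairs of colour classes is a standard tool for graphs identified by colour refinement (Kiefer et al., 2015; Arvind et al., 2017; Anastos et al., 2024). Our path coincidences resemble those used for nonrepetitive colourings (Alon et al., 2002). Lemma B.1 follows the induction of Erdős and Lovász (1975) and, like Haeupler et al. (2011), studies the distribution conditioned on avoiding bad events.

## 4. Conclusions

We determined the tradeoff between IDs, samples and error for RP at every WL dimension. It is governed by the single quantity $n/m^{r_k}$. The results concern representation power: our networks may be large and deep, and the constants are far from practical. Open cases include $2\le m<C$, the fixed list $i\bmod m$ in place of independent IDs, and the exact value of $r_k$ for $k\ge2$.

# Supplementary Material

## A. Equitable Partitions and Residual Graphs

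A partition $P$ is *equitable* for a graph $F$ if, for all cells $X,Y$, every vertex of $X$ has the same number $d_{XY}$ of neighbours in $Y$. These numbers are its *parameters*. Cells are *adjacent* if $d_{XY}>0$. We write $(F,P)$ for $F$ coloured by the cells of $P$. A permutation *preserves* $P$ if it maps each cell to itself.

Two coloured graphs are $k$-equivalent exactly when Duplicator wins the bijective game with $k+1$ pebbles (Cai et al., 1992; Hella, 1996). We use the following standard consequences.

- **(F1)** Two $k$-equivalent coloured graphs can be placed on one vertex set, with the same colouring, so that some partition $P$ refining the colouring is equitable for both, and they remain $k$-equivalent when coloured by $P$. One takes the stable colouring of $1$-WL.
- **(F2)** Let $P$ be equitable for $F$. If $(F,P)$ and $(\tilde F,P)$ are $k$-equivalent, then $P$ is equitable for $\tilde F$ with the same parameters. For $k=1$ the converse holds.
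- **(F3)** $k$-equivalence is preserved by disjoint unions, by merging colours, by restricting to a union of colour classes, and by complementing the edges within a class or between two classes.
- **(F4)** For $k\ge2$, the components of two $k$-equivalent graphs can be matched in $k$-equivalent pairs.

The *width* of an equitable partition is
$$\mathrm{wid}(P)=\max_X\sum_Y d_{XY}\Big(1-\frac{d_{XY}}{|Y|}\Big).$$
Since $d_{XY}/|Y|=d_{YX}/|X|$, the inner sum equals the mean of $|N(u)\setminus N(v)|$ over $v\in X$, for any $u\in X$.

Let $A$ be the adjacency matrix of $F$. Let $\mathcal L_P$ be the space of vectors constant on cells, with orthogonal projection $\Pi_P$. Then $P$ is equitable exactly when $\mathcal L_P$ is $A$-invariant. In that case $M_P=A(I-\Pi_P)$ is symmetric, with entries $A_{uv}-d_{XY}/|Y|$ for $u\in X$ and $v\in Y$. Row $u$ has squared Euclidean norm equal to the inner sum above, and $\ell_1$ norm equal to twice that sum. In operator norm, therefore,
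$$\mathrm{wid}(P)\le\|M_P\|^2,\qquad \|M_P\|\le2\,\mathrm{wid}(P).\tag{2}$$

**Lemma A.1.** *Let $\theta>0$.*

(a) *Among the equitable partitions of $F$ with $\|M_P\|\le2\theta$, there is one, $Q_\theta(F)$, that all the others refine.*

(b) *Let $P$ be equitable for $F$ and $\tilde F$ with the same parameters, and let $\mathrm{wid}(P)\le\theta$. Then $Q_\theta(F)=Q_\theta(\tilde F)$. This partition is refined by $P$ and has the same parameters in both graphs.*

*Proof.* (a) Let $E$ be the span of the eigenvectors of $A$ whose eigenvalues exceed $2\theta$ in absolute value. For equitable $P$, the number $\|M_P\|$ is the norm of $A$ on $\mathcal L_P^\perp$. So the partitions in question are those for which $\mathcal L_P$ is invariant and contains $E$. The partition into singletons is one of them. The intersection of their spaces is invariant and contains $E$, and it is the space of their finest common coarsening.

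(b) By (2), $P$ refines both $Q_\theta(F)$ and $Q_\theta(\tilde F)$, and $\mathcal L_P$ contains the space $E$ of each graph. The two adjacency matrices agree on $\mathcal L_P$. Hence the two spaces $E$ coincide, and the same subspaces of $\mathcal L_P$ are invariant. The description in (a) gives the claim. ∎

The *residual graph* $\mathrm{res}_\theta(F)$ is obtained by complementing the adjacency of distinct vertices $u\in X$, $v\in Y$ whenever $X,Y$ are cells of $Q_\theta(F)$ with $d_{XY}>|Y|/2$. Here $X=Y$ is allowed. This construction commutes with isomorphisms. By (2), the residual graph has maximum degree at most
$$\max_X\sum_Y\min\{d_{XY},|Y|-d_{XY}\}\le2\,\mathrm{wid}(Q_\theta(F))\le8\theta^2.\tag{3}$$

Call a pair of cells $(X,Y)$ *complete* if $d_{XY}=|Y|-\mathbf 1_{X=Y}$. In particular, a singleton cell forms a complete pair with itself.

**Lemma A.2.** *Let $P$ be equitable for $F$ and $\tilde F$ with the same parameters. Suppose that the restriction of $P$ to each component of $F$ has a complete pair.*

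(a) *Two components of $F$ that meet a common cell have equally many vertices in every cell.*

(b) *$\tilde F$ has at most as many components as $F$. If equality holds, a permutation preserving $P$ maps the vertex sets of the components of $\tilde F$ to those of $F$.*

*Proof.* Group the cells into *blocks*, the connected classes under adjacency of cells. A component $U$ of either graph meets exactly the cells of one block. Since $|U\cap X|\,d_{XY}=|U\cap Y|\,d_{YX}$, the *share* $|U\cap X|/|X|$ is the same for all cells $X$ of that block.

Let $U$ be a component of $F$ with complete pair $(U\cap X,U\cap Y)$. Every component $U'$ of either graph in the same block satisfies
$$|U'\cap Y|\ge d_{XY}+\mathbf 1_{X=Y}=|U\cap Y|.$$
So every component of $F$ has the least share in its block. In each graph, the shares within a block sum to one. Both claims follow. ∎

## B. Avoiding Coincidences among Identifiers

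A *coincidence* $B$ is a list of pairs $(S_1,S_1'),\dots,(S_q,S_q')$ of nonempty vertex sets with $|S_i|=|S_i'|$. The sets $S_i$ must be pairwise disjoint, and disjoint from all the sets $S'_j$. We say that $B$ *occurs* if $S_i$ and $S_i'$ carry the same multiset of IDs for every $i$.

The *size* of $B$ is $\sum_i|S_i|$ and its *weight* is $w(B)=\prod_i(2|S_i|)$. Let $V(B)$ be the union of all its sets. Then
$$|V(B)|\le2\,\mathrm{size}(B)\le w(B)\le2^{\mathrm{size}(B)}.$$

**Lemma B.1.** *For all integers $a,b\ge1$ and $r\ge2$ there is $C$ with the following property. Let $\mathcal B$ be a family of coincidences of size at least $r$. Suppose that, for every $T\ge1$, each vertex lies in at most $aT^b$ members of weight at most $T$. If $m\ge C$, then no member occurs with probability at least $\exp(-Cn/m^r)$.*

The usual local lemma does not suffice here. For fixed $m$, equality of two multisets of size $t$ has probability only polynomially small in $t$, while its dependencies can cost a factor exponential in $t$.

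*Proof.* **(1) Atoms of histograms.** Let $\beta(t,m)$ be the largest atom of the histogram of $t$ independent uniform draws from $m$ values. It is nonincreasing in $t$. For each fixed integer $d\ge1$,
$$\beta(t,m)\le t!/m^t,\qquad \beta(t,m)=O_d(t^{-d})\quad\text{if }m\ge2d+1.\tag{4}$$
For the second bound, merge the values into $2d+1$ nearly equal groups and apply Stirling's formula to the resulting multinomial distribution.

Now take $2h$ independent variables, each uniform on its own list of at least $m/2$ values. Every atom of their histogram is at most
$$\beta^*(h)=\max_{m/2\le m'\le m}\beta(h,m').\tag{5}$$
Indeed, let $\varphi_j$ be the characteristic function of the one-hot encoding of variable $j$. By Fourier inversion on the torus and Hölder's inequality, each atom is at most $\prod_j(\int|\varphi_j|^{2h})^{1/2h}$. By Parseval's identity, each integral is the sum of the squared atoms for $h$ draws from one list, and this is at most $\beta^*(h)$.

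**(2) The induction.** Put $g=b+3$ and $y_B=C_1m^{-r}w(B)^{-g}$, where $C_1=C_1(b,r)$ is chosen in step (5). Every vertex $z$ satisfies
$$\sum_{B:\,z\in V(B)}y_B\,|V(B)|\le C_1m^{-r}\sum_{T\ge1}aT^{b+1-g}\le2aC_1m^{-r}=:\varepsilon.\tag{6}$$
We take $m$ large, so that in particular $\varepsilon\le1/m$.

For $\mathcal S\subseteq\mathcal B$, let $\overline{\mathcal S}$ be the event that no member of $\mathcal S$ occurs. Call $y(\mathcal S)=\sum_{B\in\mathcal S}y_B$ its *mass*. We prove by induction on $|\mathcal S|$ that
$$\Pr[B_0\mid\overline{\mathcal S}]\le y_{B_0}\quad\text{for all }B_0\in\mathcal B.$$
By the chain rule, the hypothesis for proper subsets of $\mathcal S$ gives $\Pr[\overline{\mathcal S}]>0$ and
$$\Pr[\overline{\mathcal S_1}\mid\overline{\mathcal S_2}]\ge e^{-2y(\mathcal S_1\setminus\mathcal S_2)}\qquad(\mathcal S_2\subseteq\mathcal S_1\subseteq\mathcal S).\tag{7}$$
Once the induction is complete, (6) and (7) give $\Pr[\overline{\mathcal B}]\ge e^{-2\varepsilon n}$, which proves the lemma.

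**(3) Choosing free vertices.** Let $B_0$ have $q$ pairs, and put $t_i=|S_i|$. Call $i$ *small* if $t_i\le m$ and *large* otherwise. For each large $i$, put $h_i=\lfloor\sqrt{t_i}/4\rfloor$ and independently choose a uniform subset $Z_i\subseteq S_i$ of size $4h_i$. Let $Z=\bigcup Z_i$.

Distinct vertices $z\in S_i$ and $z'\in S_j$ are both chosen with probability at most $(t_it_j)^{-1/2}\le\frac12(t_i^{-1}+t_j^{-1})$. So the expected mass of the members containing at least two vertices of $Z$ is at most
$$\sum_{i\text{ large}}\frac1{t_i}\sum_{z\in S_i}\ \sum_{B:\,z\in V(B)}y_B|V(B)|\le\varepsilon\cdot\#\{i\text{ large}\}.$$
Fix a choice of $Z$ that meets this bound.

Form $\mathcal S'$ from $\mathcal S$ by deleting these members, and also all members that meet a small $S_i$. Each small $i$ accounts for mass at most $m\varepsilon\le1$. By (7),
$$\Pr[B_0\mid\overline{\mathcal S}]\le e^{2q}\,\Pr[B_0\mid\overline{\mathcal S'}].\tag{8}$$

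Let $\xi$ be the assignment outside $Z$ and outside the small sets $S_i$. For $z\in Z$, let $L_z$ be the set of values of $x(z)$ for which no member of $\mathcal S'$ containing $z$ occurs. This list depends only on $\xi$. Given $\xi$ and $\overline{\mathcal S'}$, the remaining IDs are independent. They are uniform on $L_z$ for $z\in Z$, and uniform on all $m$ values in the small sets.

**(4) Most lists are long.** Call a large $i$ *blocked* if at least $2h_i$ vertices $z\in Z_i$ have $|L_z|<m/2$. Fix a set $J$ of large indices and put $Z_J=\bigcup_{i\in J}Z_i$. Let $\mathcal S''$ consist of the members of $\mathcal S'$ that miss $Z_J$.

Given $\overline{\mathcal S''}$ and all IDs outside $Z_J$, the IDs on $Z_J$ are independent and uniform. If every $i\in J$ is blocked, they all fall in their lists with probability at most $\prod_{i\in J}4^{-h_i}$. Also $\Pr[\overline{\mathcal S'}\mid\overline{\mathcal S''}]\ge e^{-2\varepsilon|Z_J|}$ by (6) and (7). Dividing gives
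$$\Pr[\text{all }i\in J\text{ blocked}\mid\overline{\mathcal S'}]\le\prod_{i\in J}4^{-h_i}e^{8\varepsilon h_i}\le\prod_{i\in J}2^{-h_i}.\tag{9}$$

**(5) Closing the induction.** Given $\xi$ and $\overline{\mathcal S'}$, the $q$ equalities in $B_0$ are independent, because $\xi$ fixes the IDs on every $S_i'$. A small equality has probability at most $\beta(t_i,m)$. By (5), a large one has probability at most $\mathbf 1_{i\text{ blocked}}+\beta^*(h_i)$. Expanding the product and applying (9) gives
$$\Pr[B_0\mid\overline{\mathcal S'}]\le\prod_{i\text{ small}}\beta(t_i,m)\prod_{i\text{ large}}\big(2^{-h_i}+\beta^*(h_i)\big).$$

Apply (4) with $d=2(g+r)$. Each factor is at most $C_2\,m^{-\min(t_i,r)}t_i^{-g}$ for some $C_2=C_2(b,r)\ge1$:

- For $t_i<2r$, use $t_i!/m^{t_i}$.
- For $2r\le t_i\le m$, use the geometric mean of $(2r)!/m^{2r}$ and $O(t_i^{-d})$.
- For $t_i>m$, the factor is $O(t_i^{-d/2})=O(m^{-r}t_i^{-g})$.

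Put $C_3=e^22^gC_2$ and take $m\ge C_3$. Since $\sum_i\min(t_i,r)\ge r$, inequality (8) yields
$$\Pr[B_0\mid\overline{\mathcal S}]\le w(B_0)^{-g}\prod_i(C_3/m)^{\min(t_i,r)}\le C_3^r\,m^{-r}w(B_0)^{-g}.$$
The choice $C_1=C_3^r$ completes the induction. ∎

## C. Good Assignments

**The decomposition.** For a connected graph $F$ of maximum degree $\Delta$, put $\theta=\Delta^{1/30}$. Fix $\Delta_0=\Delta_0(r)$ so large that $\Delta>\Delta_0$ implies
$$\theta\ge r,\qquad 2\theta\cdot2^{9r}(16\theta^2)^{13}<\Delta.\tag{10}$$
Call $F$ *high* if $\Delta>\Delta_0$ and *low* otherwise.

Let $F_0(G)$ be $G$ without attributes. Obtain $F_{i+1}(G)$ from $F_i(G)$ by replacing each high component $F$ with $\mathrm{res}_\theta(F)$, using that component's own $\theta$. The components of all these graphs are the *parts* of $G$. The components of $\mathrm{res}_\theta(F)$ are the *children* of $F$.

By (3) and (10), children have smaller maximum degree than their parent. So the parts containing a given vertex form a chain with strictly decreasing maximum degrees, ending in one low part.

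**Coincidences from paths.** Let $F$ be a part with $\Delta\ge1$. Give a walk $\omega=u_0\cdots u_p$ the weight $w(\omega)=\prod_{i=0}^p(2\deg u_i)$. Over the walks of length $p$ from a fixed vertex, the reciprocals of the weights sum to at most $2^{-p-1}$. Hence at most $W$ walks of weight at most $W$ start at a given vertex, and at most $W^2$ pass through it.

Let $u\ne v$ lie in one cell of an equitable partition $P$ of $F$. Take a shortest path $u=u_0,\dots,u_p=v$. We construct a walk $\omega$ containing this path, and a coincidence $B$.

If $p\le2$, let $\omega$ be the path. Let $B$ be the single pair $(N(u)\setminus N(v),\,N(v)\setminus N(u))$, provided these sets are nonempty.

If $p\ge3$, put $\ell=\lfloor(p-3)/2\rfloor$. After reversing the path if necessary, we have
$$W:=w(u_0\cdots u_\ell)\ge w(u_{p-\ell}\cdots u_p).$$
By equitability, there is a walk $v=v_0,v_1,\dots,v_\ell$ with $v_i$ in the cell of $u_i$. Let $\omega=u_0\cdots u_pv_1\cdots v_\ell$. At most three vertices of the path lie between its two end segments, so $w(\omega)\le(2\Delta)^3W^3$.

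For $j\in\{0,1,2\}$, consider the pairs $(N(u_i),N(v_i))$ for $i=0$ and for all $3\le i\le\ell$ with $i\equiv j\pmod 3$. The sets $N(u_i)$ in this list are disjoint because the path is shortest. They miss all the sets $N(v_{i'})$ because $2\ell+2<p$. So the list is a coincidence. Let $B$ be the heaviest of the three lists. Then $W\le(2\Delta)^3w(B)^3$.

In both cases, $B$ occurs whenever $x$ is constant on the cells of $P$, and
$$\mathrm{size}(B)\ge|N(u)\setminus N(v)|,\qquad w(\omega)\le(2\Delta)^{12}w(B)^9.\tag{11}$$
Every vertex of $B$ is adjacent to a vertex of $\omega$. The length of $\omega$ determines $p$, so each walk yields at most three coincidences.

**The forbidden family.** Put $R=\lceil9r+13\log_2(2\Delta_0)\rceil$. Let $\mathcal B(G)$ consist of the following coincidences.

1. For every part, all coincidences obtainable by the construction above, from any $P$, $u$ and $v$, that have size at least $r$ and weight at least that part's $\theta$.
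2. For every low part, all coincidences consisting of $r$ pairs of single vertices inside a ball of radius $R+r$ of that part.
3. For every high part, at most one further coincidence. Fix a vertex $u^*$ of degree $\Delta$. Suppose that $j\ge2$ children meet $N(u^*)$ and that they all have the same order. Take $(S,S')$, where $S$ and $S'$ are disjoint unions of $\lfloor j/2\rfloor$ of these children each. Its size is at least $\Delta/3$.

This family depends only on $G$. Call $x$ *good* for $G$ if no member of $\mathcal B(G)$ occurs.

**Lemma C.1.** *If $m\ge C$, then $x$ is good with probability at least $e^{-C\lambda}$.*

*Proof.* All members have size at least $r$. Fix a vertex $z$ and a weight bound $T$. A part contributes a member of type 1 or 3 and weight at most $T$ only if $1\le\Delta\le T^{30}$. At most $T^{30}$ such parts contain $z$.

By (11) and the count of walks, each of them contributes at most $3\Delta\big((2\Delta)^{12}T^9\big)^2+1$ such members containing $z$. Only $O_r(1)$ members of type 2 contain $z$. Lemma B.1 therefore applies with $b=800$ and $a=O_r(1)$. ∎

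A *cluster* of an equitable partition is a maximal set of non-singleton cells that is connected under adjacency of cells. Its excess is $\sum(|X|-1)$, summed over its cells.

**Lemma C.2.** *Let $x$ be good, let $F$ be a part, and let $P$ be an equitable partition of $F$ on whose cells $x$ is constant.*

(a) *If $\Delta\ge1$, every cell has at most $2^{9r}(2\Delta)^{13}$ vertices.*

(b) *If $F$ is high, then $\mathrm{wid}(P)\le\theta$.*

(c) *If $F$ is low, every cluster has excess less than $r$.*

(d) *If $r=3$, then $P$ has a complete pair.*

*Proof.* Let $u\ne v$ share a cell. Their coincidence $B$, if defined, occurs, so it is not in $\mathcal B(G)$. Thus $w(B)<\theta$ or $\mathrm{size}(B)<r$. In either case, $w(B)\le2^r\theta$ and $\mathrm{size}(B)<\max(\theta,r)$.

(a) By (11), or directly when $p\le2$, the path from $u$ to $v$ has weight at most $2^{9r}(2\Delta)^{13}$. Counting walks from $u$ proves (a). If $F$ is low, this weight bound also shows that $u$ and $v$ are at distance at most $R$.

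(b) By (10) and (11), $|N(u)\setminus N(v)|<\theta$ for all pairs in a cell. The width is a maximum of averages of these numbers.

(c) Otherwise some connected set of at most $r$ non-singleton cells has excess at least $r$. Fix one of its cells $X$. By equitability, every vertex of these cells is within distance $r-1$ of $X$. So they all lie in a ball of radius $R+r$. Choose a representative of each cell, and pair $r$ other vertices with their representatives. This is a coincidence of type 2 that occurs, a contradiction.

(d) We use induction on $\Delta$. First let $F$ be low, and suppose it has no singleton cell. By connectivity and (c), $P$ consists of one cell of size $2$ or $3$, or of two cells of size $2$. In the first case $F$ is a complete graph. In the second, having no complete pair would make $F$ a matching, contrary to connectivity.

Now let $F$ be high, and suppose $P$ has no complete pair. Let $X$ be the cell of $u^*$. Every cell $Y$ adjacent to $X$ has $1\le d_{XY}\le|Y|-1$, so it contributes at least $1/2$ to the width. By (b), at most $2\theta$ cells meet $N(u^*)$.

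By (b) and Lemma A.1, $P$ refines $Q_\theta(F)$. It is therefore equitable for $\mathrm{res}_\theta(F)$ and for each child. Apply (a) to the children, using (3). One child contains at most $2\theta\cdot2^{9r}(16\theta^2)^{13}<\Delta$ vertices of $N(u^*)$. So at least two children meet $N(u^*)$.

Each pair $(X,Y)$ above is neither empty nor complete, so it remains adjacent in the residual graph. Hence every child meeting $N(u^*)$ also meets $X$. By induction and Lemma A.2(a), these children have equally many vertices in every cell. They thus have the same order and the same multiset of IDs. The coincidence of type 3 is then defined and occurs, a contradiction. ∎

## Proof of Proposition 2.1

Consider the hexagon on $0,\dots,5$ and the two triangles $\{0,1,2\}$ and $\{3,4,5\}$. The partition into pairs $\{i,i+3\}$ is equitable for both, with the same parameters. So $r_1\le3$.

For the lower bounds, (F1) lets us pass to a common equitable partition without increasing the excess. The parameters determine all edges at singleton cells.

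Suppose the excess is at most $2$. Then there is at most one non-singleton cell, of size $2$ or $3$, or there are two of size $2$. The parameters determine the graph except possibly for a perfect matching between the latter two cells. A transposition exchanges the two choices. Thus $r_k\ge r_1=3$.

Suppose the excess is at most $(k+1)/2$. Then the non-singleton cells contain at most $k+1$ vertices. By (F3), the two subgraphs on these vertices are $k$-equivalent, and pebbling every vertex gives an isomorphism. It extends by the identity on singleton cells.

Finally, Cai et al. (1992) construct nonisomorphic $k$-equivalent graphs on $O(k)$ vertices. ∎

## Proof of Theorem 2.2

*Preliminaries.* Let $\kappa_i(G)$ be the number of components of $F_i(G)$. The sequence $\kappa(G)=(\kappa_0,\kappa_1,\dots)$ is an isomorphism invariant. Choose $\iota$ so that lexicographically larger sequences receive larger numbers. Define
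$$\psi(G,x)=\max\{\iota(H):\ W_k(H,y)=W_k(G,x)\text{ for some }y\}.$$
This is a $k$-WL network, and $\psi(G,x)\ge\iota(G)$. By Lemma C.1, it suffices to prove the following claim.

> If $x$ is good for $G$, $W_k(H,y)=W_k(G,x)$, and $\kappa(H)\ge\kappa(G)$, then $H$ is isomorphic to $G$.

*Proof.* We construct partitions $P_0,P_1,\dots$ of $V$, relabelling $H$ along the way, with four properties.

- (i) $G$ and $H$ have the same attribute at each vertex. These attributes and $x$ are constant on the cells of $P_i$.
- (ii) $P_i$ is equitable for $F_i(G)$, and $(F_i(G),P_i)$ is $k$-equivalent to $(F_i(H),P_i)$.
- (iii) $E(G)\,\triangle\,E(F_i(G))=E(H)\,\triangle\,E(F_i(H))$, and this set of pairs is invariant under permutations preserving $P_i$.
- (iv) $\kappa_j(H)=\kappa_j(G)$ for all $j<i$.

Fact (F1) supplies $P_0$. Relabelling $H$ by a permutation that preserves $P_i$ maintains all four properties.

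**(1) Matching components.** We can relabel $H$ in this way so that $F_i(G)$ and $F_i(H)$ have the same components as vertex sets, and corresponding components are $k$-equivalent when coloured by $P_i$.

For $k\ge2$, this follows from (F4). For $k=1$, Lemmas C.2(d) and A.2(b) give $\kappa_i(H)\le\kappa_i(G)$. Property (iv) and the assumption $\kappa(H)\ge\kappa(G)$ force equality. Lemma A.2(b) then supplies the relabelling, and (F2) gives the equivalence.

Let $P_{i+1}$ consist of the nonempty intersections of cells of $P_i$ with these components. By (F3), properties (i)–(iii) still hold for the graphs $F_i$ with $P_{i+1}$ in place of $P_i$. Also $\kappa_i(H)=\kappa_i(G)$.

**(2) Passing to residual graphs.** By (F2), corresponding components have the same parameters, and hence the same $\Delta$ and $\theta$. On a high component, $P_{i+1}$ has width at most $\theta$ by Lemma C.2(b).

By Lemma A.1(b), forming the residual graph complements the same vertex pairs on both sides. Whether a pair is complemented depends only on its cells in $P_{i+1}$. With (F3), this gives (i)–(iv) at index $i+1$.

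**(3) The last level.** Eventually all components of $F_i(G)$ are low. Apply step (1) once more. By Lemma C.2(c), every cluster of $P_{i+1}$ has excess less than $r_k$. The two coloured subgraphs on a cluster are $k$-equivalent by (F3), so they are isomorphic by Definition 2.2.

Combine these isomorphisms with the identity on singleton cells. Neither graph has an edge between different clusters, and the parameters determine the edges at singleton cells. We obtain an isomorphism from $F_i(G)$ to $F_i(H)$ that preserves $P_{i+1}$. By (i) and (iii), it is an isomorphism from $G$ to $H$. ∎

## Proof of Theorem 2.3

*Preliminaries.* Fix nonisomorphic $k$-equivalent coloured graphs $T_0,T_1$ of excess $r$, on the same $h$ vertices and with the same colouring. For $k=1$, take the hexagon and the two triangles from the proof of Proposition 2.1.

For $N\ge1$ and $b\in\{0,1\}$, a *hub of type $b$* is a vertex joined to every vertex of $2N+1$ disjoint *slots*. Of these slots, $N+b$ carry a copy of $T_1$ and the others carry $T_0$. For $k\ge2$, slot vertices keep their colours as attributes, and all other vertices share one further attribute. For $k=1$, we use no attributes.

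The unions of slots for the two hub types are nonisomorphic. Otherwise, cancelling common components would make $T_0$ isomorphic to $T_1$.

*Proof.* **(1) One hub.** Call a slot *blind* if $x$ is constant on each of its colour classes. Slots are blind independently, each with probability $m^{-r}$.

Changing the content of a blind slot does not change $W_k$. To see this, keep the colouring of the slot and give every other vertex a colour of its own. By (F3), equivalence survives adding the rest of the graph as a disjoint union, joining the hub to the slot, and merging colours to obtain the actual attributes and IDs.

Choose uniformly at random which slots of each hub carry $T_1$. This does not affect the isomorphism class. Fix $x$ and a blind slot of a hub of type $b$. That slot carries $T_b$ with probability $(N+1)/(2N+1)>1/2$. Given this, the remaining slots that carry $T_1$ form a uniform $N$-subset, whatever $b$ is.

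So if a hub has a blind slot, the laws of its non-blind contents under the two types can be coupled to agree with probability at least $1/2$.

**(2) A ring of hubs.** Put $N=m^r$ and $\sigma=6+4h(2N+1)\le18hm^r$. Suppose that $n\ge2\sigma$, and let $q=\lfloor n/\sigma\rfloor$. Then $q\ge2$ and $q\ge\lambda/(36h)$.

For $z\in\{0,1\}^q$, form a graph $H_z$ as follows. Take ring vertices $(i,\alpha)$ for $i\in\mathbb Z_q$ and $\alpha\in\{0,1\}$. For each $i,\alpha,\beta$, add a hub of type $\alpha+\beta+z_i \bmod 2$, adjacent to $(i,\alpha)$ and $(i+1,\beta)$. Pad the graph to order $n$ with isolated vertices.

Exchanging $(i,0)$ and $(i,1)$ flips $z_{i-1}$ and $z_i$. So the isomorphism class of $H_z$ depends only on the parity of $z$. Call the two resulting graphs $G_0$ and $G_1$.

These graphs are not isomorphic. Hubs are recognized by their degree, ring vertices by being adjacent to several hubs, and hub types by their slots. The ring vertices and the hubs of type $0$ induce two cycles in $G_0$ and one cycle in $G_1$.

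Draw $z$ uniformly subject to its parity, and fix $x$. Let $\mu_i^b$ be the law of the non-blind contents of the four hubs at position $i$, given $z_i=b$. The laws of all non-blind contents under even and odd parity differ by the signed measure
$$2^{1-q}\bigotimes_i(\mu_i^0-\mu_i^1).$$
Their total variation distance is therefore $\prod_i\mathrm{TV}(\mu_i^0,\mu_i^1)$.

By step (1), a factor is at most $15/16$ if all four hubs have a blind slot. Each hub has one with probability at least $1-e^{-2}>1/2$, independently of the others. Since $W_k$ is a function of $x$ and the non-blind contents, averaging over $x$ gives
$$\mathrm{TV}(G_0,G_1)\le(1-1/256)^q\le e^{-c\lambda}.$$

**(3) Bounded $\lambda$.** If $n<2\sigma$, then $\lambda<36h$. Let $G_b$ be a single hub of type $b$, with $N$ as large as fits, padded with isolated vertices. For $n\ge C$, we have $N\ge1$ and $2N+1\ge n/(2h)$. Step (1) gives
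$$\mathrm{TV}(G_0,G_1)\le1-\tfrac12\big(1-e^{-\lambda/(2h)}\big).$$
For $\lambda<36h$, this is at most $e^{-c\lambda}$ when $c$ is small enough. ∎

## Proof of Theorem 2.1

For the upper bound, output the class numbered $\min_j\psi(G,x_j)$. By Theorem 2.2, this fails with probability at most $(1-e^{-C\lambda})^s$.

For the lower bound, take the graphs of Theorem 2.3. Their $s$ observations can be coupled so that all agree with probability at least $(1-e^{-c\lambda})^s$. For any rule, the sum of its error probabilities on $G_0$ and $G_1$ is at least this number.

If the error is at most $1/3$, the lower bound gives $se^{-c\lambda}\ge1/3$, that is, $m^r\log(3s)\ge cn$. Conversely, if $m^r\log(3s)\ge4Cn$, the error is at most $(1-(3s)^{-1/4})^s$. This is below $1/3$ for $s=1$. For $s\ge2$, it is at most $\exp(-2\cdot6^{-1/4})<1/3$. ∎

## Proof of Proposition 2.2

Consider the square matrix whose entry in row $\iota(G)$ and column $j$ is $\Pr[\psi(G,x)=j]$. By Theorem 2.2, it is triangular with positive diagonal, so it is invertible. Every invariant is therefore the expectation of some function of $\psi$.

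Let $p_0,p_1$ be the laws of $W_k$ on $G_0,G_1$. The one-sample loss of $\vec f$ is
$$\frac12\sum_o\Big(p_0(o)\vec f(o)^2+p_1(o)\big(1-\vec f(o)\big)^2\Big)\ \ge\ \frac14\sum_o\min\{p_0(o),p_1(o)\}.$$
The right-hand side equals $(1-\mathrm{TV}(G_0,G_1))/4$, and Theorem 2.3 completes the proof. ∎
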